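# The Exact Approximation Threshold of Multi-hop Group-level Location Promotion under Bounded Influence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-level location promotion asks for $K$ groups whose initial advertising, followed by word of mouth, influences the most users. The guarantee stated for the GLP algorithm of Wu et al. is slightly below $1-1/e$, and the standard multi-hop algorithms give $1-1/e-\varepsilon$.

We determine the best possible ratio under two bounds. A selected group directly convinces any user with probability at most $\lambda<1$, and the edge probabilities entering any user satisfy $\sum_u-\ln(1-w_{uv})\le\kappa$. Under the independent cascade model, on arbitrary directed graphs and with overlapping groups allowed, we give a randomized polynomial-time algorithm with expected ratio $\alpha(\lambda,\kappa)-\varepsilon$ for an explicit function $\alpha$. For fixed rational $\lambda$ and $\kappa$, achieving $\alpha(\lambda,\kappa)+\varepsilon$ is NP-hard. The threshold exceeds $1-1/e$ for every $\kappa<1$, where it tends to $1$ as $\lambda\to0$. It equals $1-1/e$ for every $\kappa\ge1$. For $\kappa<1$, the same threshold holds for a recursion that extends GLP's objective to all hops of the group-level graph.

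## 1 INTRODUCTION

A business that promotes a location through a social network can advertise to groups of users instead of individuals. Wu et al. [1] formulated this as the selection of $K$ seed groups and proposed the greedy algorithm GLP. Their main theorem (Theorem 5.5) states the approximation ratio
$$\Big(1-\Theta\Big(\frac1{\Delta l^{\tau}\log^2n-1}\Big)\Big)\Big(1-\frac1e\Big),$$
where $n$ is the number of users and $\Delta l^\tau$ is a mobility term. The derivation uses scaling assumptions, among them that there are $O(\log n)$ groups. We allow any number of groups, since with $O(\log n)$ groups all seed sets can be enumerated in polynomial time.

The two factors raise different issues. (1) The first pays for ignoring all hops after the first. Under the independent cascade model, known sampling methods remove it [2–4]. (2) The second is the classical greedy bound. Barman, Fawzi and Fermé [5] beat it when advertising succeeds with a small probability and does not propagate. A cascade, however, can amplify weak advertising until a single group almost surely reaches a given user, and then their hypothesis fails.

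We determine exactly how much of the improvement survives propagation. Let $\lambda<1$ bound the direct influence of a group on a user. Let $\kappa$ bound the *load* $\sum_u-\ln(1-w_{uv})$ of every user $v$. For $0<\kappa<1$, define
$$1-\Phi_j=(1-\lambda)^je^{-\kappa\Phi_j},\qquad h(a)=1-e^{-\kappa a},\qquad H(a)=\lim_{d\to\infty}\kappa^{-d}h^{d}(a),$$
where $h^d$ is the $d$-th iterate of $h$. The threshold is
$$\alpha(\lambda,\kappa)=\sum_{j\ge1}\frac{1}{e\,j!}\cdot\frac{H(\Phi_j)}{H(\Phi_1)} .$$

**A Motivating Example.** The experiments of [1] use a persuasion probability of $0.1$. With $\lambda=0.1$ and load at most $0.25$, the threshold exceeds $0.902$, whereas $1-1/e<0.633$. Once the load may reach $1$, no fixed value of $\lambda$ permits any improvement over $1-1/e$, unless P = NP.

The proof faces two challenges. (1) We must compare one advertising campaign with $j$ repetitions of it on a graph with cycles and shared paths. We show that Poisson trees are extremal for this comparison, using a conditional correlation inequality from percolation. (2) The comparison must extend to $K$ interacting groups without loss. We obtain this by exposing the cascade of the other groups first.

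Our contributions are as follows.

1. For independent cascades with parameters $\lambda$ and $\kappa$, we give a randomized polynomial-time algorithm with expected ratio $\alpha(\lambda,\kappa)-\varepsilon$ (Theorem 5.4). We prove matching NP-hardness for fixed rational parameters when groups may overlap (Theorem 5.1).
2. For $\kappa<1$, we transfer both results to the group-level graph of [1], with later hops defined by iterating its one-hop rule (Theorem 5.5).
3. For $\kappa<1$, we prove $\alpha>1-1/e$ and $\alpha\ge1-\frac{(1+\kappa)\lambda}{2(1-\kappa)^2}$ (Theorem 6.1). We also find the limiting threshold in the critical window $\lambda\asymp(1-\kappa)^2$ (Lemma 4.3).

Section 2 reviews related work and Section 3 defines the problem. Section 4 proves the comparison inequality. Section 5 gives the hardness result and the algorithm. Section 6 quantifies the gain, and Section 7 concludes.

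## 2 RELATED WORK

**(1) Group-based influence maximization.** Kempe, Kleinberg and Tardos [2] proved the ratio $1-1/e-\varepsilon$ for independent cascades, and Borgs et al. [3] introduced reverse reachable sets. Group seeding was studied by Eftekhar et al. [6] and by Wu et al. [1]. Chen, Wu and Yu [4] obtain $1-1/e-\varepsilon$ for marketing strategies that activate users independently, a model that includes Definition 3.1. Recent work such as [7] improves the running time of influence maximization.

**(2) Ratios above $1-1/e$.** The barrier is tight for general coverage [8]. It can be beaten under bounded curvature [9, 10], when $K$ is a constant fraction of the number of candidates [11], and for individual seeds in undirected graphs [12]. None of these conditions follows from ours.

The closest work is [5], which determines the threshold for concave coverage; a faster algorithm appears in [13]. It gives $(1-e^{-\lambda})/\lambda$ when each selected set covers each of its elements with probability $\lambda$. Unequal probabilities reduce to this case by random thinning. Thus our case $\kappa=0$ is essentially theirs, and we use their hardness theorem. To our knowledge, the threshold for $\kappa>0$ is new.

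**(3) Methods.** Our concave relaxation is the Poisson rounding objective of Dughmi, Roughgarden and Yan [14]. Karimi et al. [15] applied stochastic gradient ascent to concave relaxations of coverage, and we round by pipage [16, 17]. The quantities $-\ln(1-w_{uv})$ are the hazards that Lemonnier et al. [18] use to bound cascade sizes. The function $H$ is the classical Koenigs function, familiar from subcritical branching processes [19]. The correlation inequality is due to van den Berg, Häggström and Kahn [20]. Our new ingredient is Theorem 4.5, together with its consequence for the relaxation, Lemma 5.3.

## 3 PROBLEM FORMULATION

*Definition 3.1.* An instance consists of:

- a finite loopless directed graph $G=(V,E)$ with edge probabilities $w_{uv}$;
- node weights $N_v\ge1$, with $n=\sum_vN_v$;
- candidate groups $1,\dots,m$ with direct influences $I(s,v)\in[0,1]$;
- a budget $1\le K\le m$.

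Each selected group $s$ convinces each node $v$ with probability $I(s,v)$, and each edge is live with probability $w_{uv}$, all independently. A node is *influenced* if it is reachable from a convinced node along live edges. The objective is
$$M(S)=\sum_vN_v\Pr[v\text{ is influenced by }S],\qquad \mathrm{OPT}=\max_{|S|=K}M(S).$$

When the nodes are users, this is the independent cascade model underlying [1], with moving probabilities absorbed into $w$ and $I$. When the nodes are groups and $E=\emptyset$, it is the one-hop objective that GLP optimizes. All data are rational. Polynomial time means polynomial in the input length, $n$ and $1/\varepsilon$.

*Definition 3.2.* Let $0<\lambda<1$ and $\kappa\ge0$. A *$(\lambda,\kappa)$-instance* satisfies $I(s,v)\le\lambda$ for all $s,v$, and has load $\sum_u-\ln(1-w_{uv})\le\kappa$ at every node $v$.

The load condition says that a node resists all its in-neighbours together with probability at least $e^{-\kappa}$. Degrees and group sizes are unrestricted.

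Let $R_v$ be the set of nodes with a live path to $v$, including $v$. Choose $v$ with probability $N_v/n$, put $R=R_v$, and let $r_s=1-\prod_{u\in R}(1-I(s,u))$. As in [3, 4],
$$M(S)=n\,\mathbb E\Big[1-\prod_{s\in S}(1-r_s)\Big].\tag{1}$$

Wu et al. also describe propagation by influenced fractions of groups. Their graph has sizes $N_v\ge1$ and, in their notation, the quantities
$$\phi_v=\frac{q_v}{1-\rho_vP_v},\qquad b_{uv}=\frac{B_{uv}}{1-\rho_vP_v}\quad(u\ne v),$$
which we assume lie in $[0,1]$. They give formulas for the first hop and for influence returning to a seed in the second. We define all hops by iteration, in the manner of the steady-state equations of [21].

*Definition 3.3.* For a seed set $S$, let $f_v^0=\phi_v\mathbf 1[v\in S]$ and
$$1-f_v^{t+1}=(1-f_v^0)\prod_{u\ne v}(1-b_{uv}f_u^t).$$
Put $M_T(S)=\sum_vN_vf_v^T$, and let $M_\infty$ be the increasing limit. A group $u$ is a *relay* if $b_{u'u}>0$ for some $u'$. The *relay load* is $\max_v\sum_{u\text{ relay}}-\ln(1-b_{uv})$.

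Here $M_1$ is exactly GLP's objective. A single neighbour $v$ returns the fraction $(1-\phi_s)b_{vs}\phi_sb_{sv}$ to a seed $s$, which is the second-hop term in the proof of [1, Theorem 5.5].

## 4 GROUP-LEVEL INFLUENCE PROBABILITY

We first study the function $\alpha$ (Section 4.1). We then bound from below the benefit of repeating a campaign (Section 4.2). Throughout, $\ell=-\ln(1-\lambda)$ and $Z$ is a Poisson variable with mean $1$.

### 4.1 The Extremal Cascade

*Definition 4.1.* For $0\le\kappa<1$ and $t\ge0$, let $\Phi_t\in[0,1)$ be the unique solution of
$$-\ln(1-\Phi_t)-\kappa\Phi_t=t\ell.\tag{2}$$
Let $h(a)=1-e^{-\kappa a}$ and $H(a)=\lim_d\kappa^{-d}h^d(a)$, with $H(a)=a$ when $\kappa=0$. Put
$$c_j=\frac{H(\Phi_j)}{H(\Phi_1)},\qquad\alpha(\lambda,\kappa)=\mathbb E\,c_Z .$$
For $\kappa\ge1$, put $c_0=0$ and $c_j=1$ for $j\ge1$, so that $\alpha=1-1/e$.

The left side of (2) increases from $0$ to $\infty$, so $\Phi_t$ is well defined. For the limit, let
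$$\omega(z)=\frac1{1-e^{-z}}-\frac1z\in\Big[\frac12,\ \frac12+\frac z{12}\Big]\qquad(z>0).$$
The bounds follow from $0\le\coth x-1/x\le x/3$. Iterating $1/h(a)=1/(\kappa a)+\omega(\kappa a)$ gives, for $a>0$ and $0<\kappa<1$,
$$\frac1{H(a)}=\frac1a+\sum_{i\ge0}\kappa^{i+1}\omega\big(\kappa h^i(a)\big).\tag{3}$$
Hence $H(a)$ exists and is positive.

**Lemma 4.2.** *Let $0<\kappa<1$, let $j\ge1$ be an integer, and put $\zeta=\Phi_1+\ell/\kappa$. There is a convex, increasing, $j$-Lipschitz function $\psi$ on $[0,\zeta]$ with $\psi(0)=0$ such that*
$$\psi(a)\ge c_ja\qquad\text{and}\qquad h(\psi(a))\ge\psi(h(a)).$$
*Moreover $1\le c_j\le j$.*

*Proof.* Let $p_d=h^d(\zeta)$ and $p'_d=h^d(\Phi_j+j\ell/\kappa)$ for $d\ge0$. By (2), $p_1=\Phi_1$ and $p'_1=\Phi_j$. Both sequences decrease strictly to $0$, and $p_d\le p'_d$.

Set $\psi(0)=0$ and $\psi(p_d)=p'_d$, and interpolate linearly. The slope on $[p_{d+1},p_d]$ is
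$$\sigma_d=\frac{p'_d-p'_{d+1}}{p_d-p_{d+1}}>0,\qquad\text{with }\sigma_0=j .$$
The ratio $\sigma_{d+1}/\sigma_d$ is the chord slope of $h$ over $[p'_{d+1},p'_d]$ divided by its chord slope over $[p_{d+1},p_d]$. Since $h$ is concave and $p'_i\ge p_i$, this ratio is at most $1$. Thus $\psi$ is convex, increasing and $j$-Lipschitz.

By convexity, $\psi(a)/a$ is nondecreasing. Its limit at $0$ is $\lim_dp'_d/p_d=c_j\ge1$. This gives $\psi(a)\ge c_ja$ and $1\le c_j\le\sigma_d\le j$.

Finally, let $a\in[p_{d+1},p_d]$ and $z=h(a)\in[p_{d+2},p_{d+1}]$. Then $h(\psi(a))=1-C(1-z)^{\sigma_d}$ for a constant $C>0$. This is concave in $z$ because $\sigma_d\ge1$. It agrees with the linear function $\psi(z)$ at both endpoints, so it is at least $\psi(z)$ between them. ∎

For $\kappa=0$ we have $c_j=\sum_{i<j}(1-\lambda)^i$. Hence $c_j\le j$ and $\alpha\le1$ in all cases.

**Lemma 4.3.** *Suppose $\kappa\uparrow1$ and $\lambda/(1-\kappa)^2\to\gamma\in(0,\infty]$. If $\gamma=\infty$, then $\alpha\to1-1/e$. Otherwise*
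$$\alpha\to\frac{\mathbb E\,\chi(\gamma Z)}{\chi(\gamma)},\qquad\chi(x)=\frac{\sqrt{1+2x}-1}{\sqrt{1+2x}+1}.$$

*Proof.* Since $1/h(a)\ge1/a+1/2$, we have $h^i(a)\le2/i$ for $i\ge1$. Therefore $(1-\kappa)\sum_i\kappa^ih^i(a)\to0$ uniformly for $a\in(0,1]$. Fix $j\ge1$ and put $u_j=\Phi_j/(1-\kappa)$. Equation (3) gives
$$\frac{1-\kappa}{H(\Phi_j)}=\frac1{u_j}+\frac12+o(1).$$
Equation (2) reads
$$\frac{j\ell}{(1-\kappa)^2}=u_j+u_j^2\Big(\frac12+\frac{\Phi_j}3+\frac{\Phi_j^2}4+\cdots\Big).$$
If $u_j$ is bounded along a subsequence, then $\Phi_j\to0$ and the right side is bounded along it. So $\gamma=\infty$ forces $u_j\to\infty$ and $c_j\to1$.

If $\gamma<\infty$, then $\ell/\lambda\to1$ and $u_j$ is bounded. Hence $u_j\to\sqrt{1+2j\gamma}-1$ and $c_j\to\chi(j\gamma)/\chi(\gamma)$. In both cases, dominated convergence with $c_j\le j$ completes the proof. ∎

### 4.2 Comparing Influence Probabilities

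We use the following published result.

**Lemma 4.4** ([20, Theorem 3.2]). *Let the edges of a finite directed graph be live independently, and let $v\ne o$ be nodes. Let $C$ be the set of edges on live paths starting at $v$. Conditioned on there being no live path from $v$ to $o$, any two increasing functions of $C$ have nonnegative covariance.*

By negation, the same holds for two decreasing functions.

For $y:V\to[0,\ell]$, write $y(Q)=\sum_{u\in Q}y_u$ and
$$a_v(t)=1-\mathbb E\,e^{-t\,y(R_v)}.$$
Thus $a_v(j)$ is the probability that $v$ is influenced by $j$ independent campaigns, each of which convinces every node $u$ with probability $1-e^{-y_u}$.

**Theorem 4.5.** *Let $G$ have load at most $\kappa$, where $0<\kappa<1$. For every $y:V\to[0,\ell]$, every node $v$ and every integer $j\ge1$, with $\psi$ as in Lemma 4.2,*
$$a_v(1)\le\Phi_1\qquad\text{and}\qquad a_v(j)\ge\psi(a_v(1))\ge c_j\,a_v(1).$$

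*Proof.* We induct on $|V|$. Induced subgraphs satisfy the same hypotheses. Let $u_1,\dots,u_k$ be the in-neighbours of $v$, let $w_i=w_{u_iv}$, and let $G'=G-v$. If $k=0$, the sums below are empty and no induction hypothesis is needed. This covers the base case.

**(1) Exposing the incoming edges.** Let $Q_i$ be the set of nodes that have a live path in $G'$ to some $u_{i'}$ with $i'\le i$ and $u_{i'}v$ live. Then $Q_0=\emptyset$ and $R_v=\{v\}\cup Q_k$.

Fix $i$. For $Q\subseteq V\setminus\{v\}$, let $\theta_t(Q)$ be the value of $a_{u_i}(t)$ in the graph $G'-Q$. Put $\theta_t(Q)=0$ if $u_i\in Q$. This function is nonincreasing in $Q$.

The event $Q_{i-1}=Q$ depends only on the edges $u_1v,\dots,u_{i-1}v$ and on the edges of $G'$ with head in $Q$. On this event, no live edge of $G'$ enters $Q$ from outside. So if $u_iv$ is live and $u_i\notin Q$, then $Q_i\setminus Q$ is the set of nodes reaching $u_i$ in $G'-Q$. The edges of that graph are independent of the event. Hence
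$$\mathbb E\,e^{-ty(Q_i)}=\mathbb E\big[e^{-ty(Q_{i-1})}\big(1-w_i\theta_t(Q_{i-1})\big)\big].$$
Let $\mathbb E_t$ denote expectation under the law of $Q_{i-1}$ reweighted in proportion to $e^{-ty(Q_{i-1})}$, and put $z_i(t)=\mathbb E_t\theta_t$. Telescoping gives
$$-\ln(1-a_v(t))=t\,y_v+\sum_{i=1}^k-\ln\big(1-w_iz_i(t)\big).\tag{4}$$

**(2) Comparing the two reweighted laws.** Form an auxiliary graph from $G'$, the node $v$ and the edges $u_1v,\dots,u_{i-1}v$. Add a node $o$ with an edge to each node $u$ of $G'$, live with probability $1-e^{-y_u}$. Given $Q_{i-1}$, the probability that $o$ does not reach $v$ is $e^{-y(Q_{i-1})}$. So conditioning on this event gives $Q_{i-1}$ the law defining $\mathbb E_1$.

Apply Lemma 4.4 with all edges reversed. The decreasing functions $\theta_j$ and $e^{-(j-1)y(\cdot)}$ have nonnegative covariance under $\mathbb E_1$. Therefore
$$z_i(j)=\frac{\mathbb E_1[\theta_j\,e^{-(j-1)y}]}{\mathbb E_1[e^{-(j-1)y}]}\ge\mathbb E_1\theta_j\ge\mathbb E_1\psi(\theta_1)\ge\psi(z_i(1)).\tag{5}$$
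The last two steps use the induction hypothesis and Jensen's inequality. The induction hypothesis also gives $z_i(1)\le\Phi_1$.

**(3) Combining the edges.** Write $z_i=z_i(1)$. Put $\beta_i=-\ln(1-w_iz_i)/z_i$ if $z_i>0$, and $\beta_i=0$ otherwise. The function $z\mapsto-\ln(1-w_iz)/z$ is nondecreasing on $(0,1]$. Hence $\beta_i\le-\ln(1-w_i)$, and so $\sum_i\beta_i\le\kappa$.

By (5), $z_i(j)\ge\psi(z_i)\ge z_i$. The same monotonicity then gives
$$-\ln(1-w_iz_i(j))\ge\beta_iz_i(j)\ge\beta_i\psi(z_i).$$
Let $\bar z=\kappa^{-1}\sum_i\beta_iz_i\le\Phi_1$. Since $\psi$ is convex and $\psi(0)=0$, we have $\kappa^{-1}\sum_i\beta_i\psi(z_i)\ge\psi(\bar z)$.

Equation (4) at $t=1$ yields
$$a_v(1)=h(\bar z+y_v/\kappa)\le h(\zeta)=\Phi_1 .$$
At $t=j$ it yields
$$a_v(j)\ge h\big(\psi(\bar z)+jy_v/\kappa\big)\ge h\big(\psi(\bar z+y_v/\kappa)\big)\ge\psi\big(h(\bar z+y_v/\kappa)\big)=\psi(a_v(1)).$$
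The second inequality uses that $\psi$ is $j$-Lipschitz, and the third uses $h\circ\psi\ge\psi\circ h$. Finally, $\psi(a)\ge c_ja$ by Lemma 4.2. ∎

## 5 GROUP-LEVEL LOCATION PROMOTION

Section 5.1 shows that $\alpha$ cannot be exceeded. Sections 5.2 and 5.3 show that it can be approached. Section 5.4 treats the recursion of Definition 3.3.

### 5.1 Hardness of Seed Group Selection

**Theorem 5.1.** *Fix rational $\lambda\in(0,1)$ and $\kappa\ge0$, and fix $\varepsilon>0$. It is NP-hard to approximate $(\lambda,\kappa)$-instances within $\alpha(\lambda,\kappa)+\varepsilon$, even on acyclic graphs with unit weights. No randomized polynomial-time algorithm has this expected ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We use [5, Theorem 4]. Let $\varphi$ be nondecreasing and concave, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(j)=o(j)$. Given sets $T_1,\dots,T_m$, consider maximizing
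$$\sum_e\varphi\big(|\{s\in S:e\in T_s\}|\big)\qquad\text{over }|S|=K .$$
That theorem says that it is NP-hard to exceed the ratio $\inf_{x\in\mathbb N,\,x\ge1}\mathbb E\varphi(\mathrm{Poi}(x))/\varphi(x)$ by any positive constant. This ratio is at most $\mathbb E\varphi(Z)$.

**(1) The reduction.** A *gadget* is a fixed graph of load at most $\kappa$ with a nonempty set $U$ of exposed nodes. Put
$$g(j)=\sum_v\Big(1-\mathbb E(1-\lambda)^{j|R_v\cap U|}\Big).$$
The function $\varphi=g/g(1)$ is bounded and satisfies the hypotheses above.

Take one copy of the gadget for each element $e$. Let group $s$ have direct influence $\lambda$ on the exposed nodes of the copies with $e\in T_s$, and $0$ elsewhere. Then $M(S)$ is $g(1)$ times the coverage objective. It therefore suffices to find an acyclic gadget with $\mathbb Eg(Z)/g(1)\le\alpha+\varepsilon/2$.

**(2) The gadget.** For $\kappa=0$, a single exposed node suffices.

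For $0<\kappa<1$, take a complete $D$-ary tree of height $d+d'$, directed toward its root. Give every edge probability $w=\kappa/(D+\kappa)$, and expose the nodes of depth at least $d$. Add $W$ followers, each joined by one edge of probability $w$ from the root. The load is at most $D\ln(1+\kappa/D)\le\kappa$.

Fix $j\ge1$ and take the following limits in order.

- As $W\to\infty$, the ratio $g(j)/g(1)$ tends to the corresponding ratio of the root's influence probabilities.
- As $D\to\infty$, we have $1-(1-wa)^D\to h(a)$ uniformly on $[0,1]$. The root's probability therefore tends to $h^d(F_j^{d'+1}(0))$, where $F_j(a)=1-(1-\lambda)^je^{-\kappa a}$.
- As $d'\to\infty$, this tends to $h^d(\Phi_j)$, because $F_j$ is a contraction of $[0,1]$ with fixed point $\Phi_j$.
- As $d\to\infty$, the ratio $h^d(\Phi_j)/h^d(\Phi_1)$ tends to $c_j$.

By concavity, the ratio lies in $[0,j]$ at every stage. Dominated convergence shows that the iterated limit of $\mathbb Eg(Z)/g(1)$ is $\alpha$. So suitable constants $d,d',D,W$ exist.

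**(3) The remaining cases.** For $\kappa\ge1$, Lemma 4.3 gives a rational $\kappa'<1$ with $\alpha(\lambda,\kappa')\le1-1/e+\varepsilon/2$. Every $(\lambda,\kappa')$-instance is a $(\lambda,\kappa)$-instance, so the hardness carries over.

Finally, an algorithm with expected ratio $\alpha+\varepsilon$ attains $\alpha+\varepsilon/2$ with probability at least $\varepsilon/2$. On the constructed instances $M$ can be evaluated exactly. Repeating the algorithm and keeping the best set would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### 5.2 Influence Computation

For $X\in\mathbb Z_{\ge0}^m$, let $M(X)$ be the expected influenced weight when each group $s$ runs $X_s$ independent campaigns. Thus
$$M(X)=n\,\mathbb E\Big[1-\prod_s(1-r_s)^{X_s}\Big].$$
Let $\mathbf e_s$ be the $s$-th unit vector. The next two lemmas need only $N_v\ge0$.

**Lemma 5.2.** *In a $(\lambda,\kappa)$-instance, fix a group $s$ and put $\Delta_j(X)=M(X+j\mathbf e_s)-M(X)$. Then $\Delta_j(X)\ge c_j\Delta_1(X)$ for all $j\ge0$.*

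*Proof.* The cases $j=0$ and $\kappa\ge1$ follow from monotonicity. Otherwise, let $A$ be the set of nodes influenced by $X$. The event that $A$ takes a given value depends only on the campaigns in $X$ and on the edges with tail in that set. On this event, no live edge leaves $A$.

Given $A$, the additional campaigns therefore influence the remaining nodes through a fresh cascade in $G-A$. With $y_u=-\ln(1-I(s,u))\le\ell$,
$$\Delta_j(X)=\mathbb E_A\sum_{v\notin A}N_v\,a_v^{G-A}(j).$$
For $0<\kappa<1$, apply Theorem 4.5 to each term. For $\kappa=0$, use $a_v(j)=a_v(1)\sum_{i<j}e^{-iy_v}\ge c_ja_v(1)$. ∎

Following [14], define the concave function
$$\widetilde M(x)=n\,\mathbb E\big[1-e^{-\langle r,x\rangle}\big].$$

**Lemma 5.3.** *In a $(\lambda,\kappa)$-instance, $\widetilde M(\mathbf 1_S)\ge\alpha(\lambda,\kappa)\,M(S)$ for every set $S$.*

*Proof.* Write $S=\{s_1,\dots,s_k\}$ and $S_i=\{s_i,\dots,s_k\}$, with $S_{k+1}=\emptyset$. Let $Z_1,\dots,Z_k$ be independent copies of $Z$. Let $X^i$ have entries $Z_1,\dots,Z_i$ at $s_1,\dots,s_i$, entries $1$ on $S_{i+1}$, and $0$ elsewhere. Then $M(X^0)=M(S)$. Since $\mathbb E(1-\rho)^Z=e^{-\rho}$ for each fixed $\rho\in[0,1]$, we also have $\mathbb EM(X^k)=\widetilde M(\mathbf 1_S)$.

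Put $Y=X^{i-1}-\mathbf e_{s_i}$, which is independent of $Z_i$. Lemma 5.2 with $s=s_i$ gives
$$\mathbb E\big[M(X^{i-1})-M(X^i)\big]=\mathbb E\big[\Delta_1(Y)-\Delta_{Z_i}(Y)\big]\le(1-\alpha)\,\mathbb E\Delta_1(Y).$$
The marginal gain $\Delta_1(Y)=n\,\mathbb E[r_{s_i}\prod_s(1-r_s)^{Y_s}]$ is nonincreasing in $Y$, and $Y\ge\mathbf 1_{S_{i+1}}$. Hence $\Delta_1(Y)\le M(S_i)-M(S_{i+1})$. Summing over $i$ gives $M(S)-\widetilde M(\mathbf 1_S)\le(1-\alpha)M(S)$. ∎

### 5.3 Algorithm of Seed Group Selection

Let $\Pi$ be Euclidean projection onto $\{x\in[0,1]^m:\sum_sx_s=K\}$. Let $\mu=\max_{s,v}I(s,v)$, which we may assume is positive. Since $N_v\ge1$, we have $\mu\le\mathrm{OPT}$. Let $\xi$ be an upper bound on $\mathbb E|R|^2$, for instance $\xi=|V|^2$.

**Algorithm 1: Poisson group selection**

1. Set $\Gamma^2=mn^2\mu^2\xi$, $\ \eta=\varepsilon\mu/\Gamma^2$, $\ J=\lceil Kmn^2\xi/\varepsilon^2\rceil$ and $x^1=(K/m)\mathbf 1$.
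2. For $t=1,\dots,J$, sample a fresh vector $r$ as in (1) and set $x^{t+1}=\Pi\big(x^t+\eta\,n\,e^{-\langle r,x^t\rangle}r\big)$.
3. Set $x=J^{-1}\sum_{t\le J}x^t$.
4. While $x$ has two fractional coordinates $s,s'$, replace $x$ by $x+\delta(\mathbf e_s-\mathbf e_{s'})$. Here $\delta$ takes one of its two extreme feasible values, with probabilities chosen so that $\mathbb E\delta=0$.
5. Return $S=\{s:x_s=1\}$.

**Theorem 5.4.** *On every $(\lambda,\kappa)$-instance, Algorithm 1 runs in polynomial time and returns $K$ groups with*
$$\mathbb E\,M(S)\ge\big(\alpha(\lambda,\kappa)-\varepsilon\big)\mathrm{OPT}.$$
*It does not need to know $\lambda$ or $\kappa$. On unrestricted instances its expected ratio is at least $1-1/e-\varepsilon$.*

*Proof.* Let $x^*$ be the indicator of an optimal set, so that $\|x^1-x^*\|^2\le K$. The vector $n\,e^{-\langle r,x^t\rangle}r$ is an unbiased estimate of $\nabla\widetilde M(x^t)$. Since $r_s\le\mu|R|$, its expected squared norm is at most $\Gamma^2$.

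We use the standard projected-gradient argument [22]. Projection does not increase the distance to $x^*$, and $\widetilde M$ is concave, so
$$\mathbb E\|x^{t+1}-x^*\|^2\le\mathbb E\|x^t-x^*\|^2-2\eta\,\mathbb E\big[\widetilde M(x^*)-\widetilde M(x^t)\big]+\eta^2\Gamma^2 .$$
Sum over $t$ and use concavity again. The average in step 3 satisfies
$$\mathbb E\widetilde M(x)\ge\widetilde M(x^*)-\frac K{2\eta J}-\frac{\eta\Gamma^2}2\ge\widetilde M(x^*)-\varepsilon\mu\ge(\alpha-\varepsilon)\mathrm{OPT},$$
where the last step is Lemma 5.3.

Each round of step 4 makes another coordinate integral and preserves the integer sum $K$. So the process ends at a set of size $K$ within $m$ rounds. For fixed $r$, the product $\prod_s(1-r_sx_s)$ is concave in $\delta$, so its expectation does not increase. Given the vector $x$ of step 3,
$$\mathbb EM(S)\ge n\,\mathbb E\Big[1-\prod_s(1-r_sx_s)\Big]\ge\widetilde M(x).$$
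This proves the ratio. On unrestricted instances, monotonicity gives Lemma 5.2 with $c_j=1$ for $j\ge1$, and the rest of the argument is unchanged.

Each of the $J$ iterations takes $O(|E|+m|V|+m\log m)$ arithmetic operations. Carrying polynomially many bits adds an error that can be absorbed into $\varepsilon$. ∎

### 5.4 Guarantee on the Group-level Graph

**Theorem 5.5.** *In Definition 3.3, suppose that $\max_v\phi_v\le\lambda<1$.*

*(a) If the relay load is at most $\kappa<1$, then for every $T\in\{1,2,\dots,\infty\}$ the objective $M_T$ admits expected ratio $\alpha(\lambda,\kappa)-\varepsilon$. The expected running time is polynomial, also in $1/(1-\kappa)$. For $T=\infty$, fixed rational $\lambda,\kappa$ and fixed $\varepsilon>0$, the ratio $\alpha(\lambda,\kappa)+\varepsilon$ is NP-hard.*

*(b) With no condition on the load, $M_1$ admits expected ratio $(1-e^{-\lambda})/\lambda-\varepsilon$ in polynomial time. For fixed rational $\lambda$ and fixed $\varepsilon>0$, the ratio $(1-e^{-\lambda})/\lambda+\varepsilon$ is NP-hard.*

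*Proof.* **(1) Algorithms.** The objective $M_1$ is that of an edgeless $(\lambda,0)$-instance, with $I(s,s)=\phi_s$ and $I(s,v)=\phi_sb_{sv}$ for $v\ne s$. Theorem 5.4 gives the algorithm in (b), because $\alpha(\lambda,0)=(1-e^{-\lambda})/\lambda$.

For (a) with $T$ finite, unfold the graph into a forest. Its nodes are the sequences $(v_0,\dots,v_k)$ with $k\le T$, with $b_{v_{i+1}v_i}>0$ for all $i<k$, and with $v_1,\dots,v_k$ relays.

- A sequence with $k\ge1$ has an edge of probability $b_{v_kv_{k-1}}$ to its prefix.
- Group $v_k$ convinces the sequence with probability $\phi_{v_k}$.
- If $k<T$, each non-relay $s\ne v_k$ convinces it with probability $\phi_sb_{sv_k}$.
- The root $(v_0)$ has weight $N_{v_0}$, and all other nodes have weight $0$.

A non-relay $s$ has $f_s^t=f_s^0$ for all $t$. Induction from the leaves therefore shows that $(v_0,\dots,v_k)$ is influenced with probability $f_{v_k}^{T-k}$. The forest thus has objective $M_T$ and parameters $(\lambda,\kappa)$, so Lemma 5.3 applies to it. Monotone convergence extends (1) and that lemma to $T=\infty$.

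The forest need not be built, since $R$ can be sampled by exploring from a root. A Bernoulli variable with mean $b$ is stochastically dominated by a Poisson variable with mean $-\ln(1-b)$. So $|R|$ is dominated by the total size of a branching process with $\mathrm{Poi}(\kappa)$ offspring. That size has mean $(1-\kappa)^{-1}$ and second moment $(1-\kappa)^{-3}$. Also $\mu=\max_v\phi_v\le\mathrm{OPT}$. The proof of Theorem 5.4 now applies with $\xi=(1-\kappa)^{-3}$.

**(2) Hardness.** Take an instance from Theorem 5.1, with objective $M$. Turn each gadget node into a group with $\phi=0$ and size $N=\lceil2K/\varepsilon\rceil$, and keep the edge probabilities as the values $b$. Turn each candidate $s$ into a non-relay group of size $1$, with $\phi_s=\lambda$ and with $b_{sv}=1$ on the nodes it exposes. The relay load is at most $\kappa$.

Selecting a gadget group has no effect, so we may assume that only candidates are selected. In a gadget, distinct in-neighbours of a node have disjoint sets of ancestors. The recursion therefore computes the cascade probabilities exactly, and
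$$M_\infty(S)=\lambda K+N\,M(S).$$
Since $\max M\ge\lambda$, the first term is at most $(\varepsilon/2)N\max M$. A ratio $\alpha+\varepsilon$ for $M_\infty$ would thus give $\alpha+\varepsilon/2$ for $M$, which is NP-hard by Theorem 5.1. For the single-node gadget $M_\infty=M_1$, which gives the hardness in (b). ∎

Part (b) is essentially a consequence of [5], and it does not depend on how later hops are defined. Suppose a multi-hop objective $M'$ satisfies $(1-\delta)M'\le M_1\le M'$ on all seed sets. This is the kind of estimate on which [1, Theorem 5.5] rests. Then (b) gives the ratio $(1-\delta)\big((1-e^{-\lambda})/\lambda-\varepsilon\big)$ for $M'$. Part (a) incurs no factor $1-\delta$.

## 6 SIZE OF THE GAIN

**Theorem 6.1.** *For $0<\lambda<1$ and $0\le\kappa<1$, put $\lambda_*=1-(1-\lambda)^{(1+\kappa)/(1-\kappa)^2}$. Then*
$$\alpha(\lambda,\kappa)\ge\frac{1-e^{-\lambda_*}}{\lambda_*}>1-\frac1e,\qquad\text{and}\qquad\alpha(\lambda,\kappa)\ge1-\frac{(1+\kappa)\lambda}{2(1-\kappa)^2}.$$

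*Proof.* For $\kappa=0$ the first inequality is an equality. For $\kappa>0$, let $g_d(t)=h^d(\Phi_t)$ and $q=1-\Phi_t$. Differentiating (2) gives
$$g_0'=\frac{\ell q}{1-\kappa q}\le\frac\ell{1-\kappa},\qquad(\ln g_0')'=-\frac\ell{(1-\kappa q)^2}\ge-\frac\ell{(1-\kappa)^2}.$$
From $g_{d+1}'=\kappa e^{-\kappa g_d}g_d'$ we obtain
$$g_d'\le\frac{\kappa^d\ell}{1-\kappa},\qquad(\ln g_{d+1}')'=(\ln g_d')'-\kappa g_d' .$$
Summing over $d$ shows that $(\ln g_d')'\ge-\nu$, where $\nu=\ell(1+\kappa)/(1-\kappa)^2$. So $e^{\nu t}g_d'(t)$ is nondecreasing.

Compare $g_d'(t)$ with $g_d'(1)e^{-\nu(t-1)}$ on $[0,1]$ and on $[1,j]$. Since $g_d(0)=0$, this gives
$$\frac{g_d(j)}{g_d(1)}\ge\frac{1-e^{-\nu j}}{1-e^{-\nu}} .$$
Let $d\to\infty$ and average over $j=Z$. As $1-e^{-\nu}=\lambda_*$, the first inequality follows.

The function $(1-e^{-x})/x$ is strictly decreasing and at least $1-x/2$. Also $\lambda_*<1$, and $\lambda_*\le\lambda(1+\kappa)/(1-\kappa)^2$ by Bernoulli's inequality. These facts give the remaining claims. ∎

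**Table 1: Lower bounds on $\alpha(0.1,\kappa)$, rounded down.**

| Load $\kappa$ | $0$ | $0.1$ | $0.25$ | $0.5$ | $\ge1$ |
|---|---|---|---|---|---|
| Lower bound | $0.951$ | $0.936$ | $0.902$ | $0.798$ | $0.632$ |

Theorem 6.1 and Lemma 4.3 together show that $(1-\kappa)^2$ is the correct scale for $\lambda$. As $\kappa\uparrow1$, the threshold tends to $1$ if $\lambda\ll(1-\kappa)^2$, and to $1-1/e$ if $\lambda\gg(1-\kappa)^2$.

## 7 CONCLUSION

When direct influence is at most $\lambda$ and the load is at most $\kappa$, the approximation threshold of multi-hop group selection under independent cascades is $\alpha(\lambda,\kappa)$. It lies above $1-1/e$ exactly when $\kappa<1$. In that range it is also the threshold for the iterated group-level objective.

The guarantee holds in expectation for a new algorithm whose running-time bound is larger than that of GLP. We make no claim that greedy selection attains it. The hardness proof uses many groups that reach the same nodes, so the threshold for disjoint groups with no direct cross-influence remains open.
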